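# Learning a Mixture of Two Linear Classifiers Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of a fixed number of linear classifiers can be learned efficiently from Gaussian features. We show that no such guarantee exists for general features. Under the Learning with Errors (LWE) assumption, no polynomial-time algorithm learns a mixture of just two logistic or threshold classifiers, even when the model is exactly correct and any prediction rule is allowed. For equal weights, both prediction and subspace estimation remain hard for sub-Gaussian, nearly isotropic features that are exactly Gaussian outside the span of the classifiers. On these instances polynomially many samples suffice statistically, while statistical query algorithms unconditionally have complexity $2^{\Omega(d)}$.

## 1 Introduction

Mixture models are the standard description of heterogeneous populations, and mixtures of classifiers have been in use since the work of Jordan and Jacobs (1994). They are usually fitted by EM or by gradient methods, which can stop at poor local optima. It is natural to ask whether the fault lies with these methods or with the problem.

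We study this question for labels $Y\in\{-1,+1\}$ generated from features $X\in\mathbb R^d$ by

$$\Pr(Y=+1\mid X)=\sum_{\ell=1}^k p_\ell\, f(\langle u_\ell,X\rangle). \tag{1}$$

For $k=1$, logistic regression or linear programming fits the model under any feature distribution. For $k\ge2$ and Gaussian features, Sun, Ioannidis and Montanari (2014) gave a spectral estimator of $\mathrm{span}(u_1,\dots,u_k)$, and asked how far Gaussianity can be relaxed. Later work leaves three issues unresolved.

*Feature distribution.* Chen, De and Vijayaraghavan (2022) recover the individual classifiers from Gaussian features. Sedghi, Janzamin and Anandkumar (2016) allow other densities whose score functions are available. Diakonikolas, Kane and Ma (2026) learn functions of halfspaces under unknown log-concave laws. No efficient method is known for general features, even for $k=2$.

*Number of components.* The statistical query (SQ) lower bound of Diakonikolas, Kane and Sun (2023) for (1) is superpolynomial only when $k$ grows. The same is true of the lower bounds for improperly learning intersections of halfspaces and ReLU networks with one hidden layer (Klivans and Sherstov, 2009; Daniely and Vardi, 2021; Tiegel, 2024).

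*Correct specification.* A single halfspace is hard to learn when an adversary chooses the noise (Diakonikolas, Kane, Manurangsi and Ren, 2022; Tiegel, 2023). These results do not constrain an algorithm that is only required to work when (1) holds.

In this paper we show that the problem is intractable already for $k=2$.

1. For any fixed weights, prediction is as hard as LWE. Subexponential LWE gives the lower bound $2^{d^{\Omega(1)}}$ (Theorem 1).
2. For equal weights, this holds for sub-Gaussian features that differ from a standard Gaussian only in the two relevant directions. Even weak subspace estimation is hard, and the SQ complexity is $2^{\Omega(d)}$ (Theorem 2).
3. When both classifiers give the correct label on 99% of the population, efficient SQ algorithms still cannot noticeably beat a constant prediction (Theorem 3).

To our knowledge, these are the first superpolynomial lower bounds for a correctly specified mixture of a fixed number of linear classifiers. The method also shows that a single GELU neuron is hard to learn (Corollary 1).

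### 1.1 Technical contribution and related work

We start from *Gaussian pancakes*: distributions that are Gaussian except in one hidden direction, along which they concentrate near parallel hyperplanes. They were used for SQ lower bounds by Diakonikolas, Kane and Stewart (2017). Bruna, Regev, Song and Tang (2021) and Gupte, Vafa and Vaikuntanathan (2022) connected them to lattice problems. Our Lemmas 1 and 2 are variants of results in these papers, and we include proofs. Blurring the outer pancakes by varying their spacing goes back to work on Massart noise (Diakonikolas and Kane, 2022; Diakonikolas, Kane, Manurangsi and Ren, 2022).

The closest earlier result is the superpolynomial SQ lower bound of Diakonikolas, Ma, Ren and Tzamos (2025) for three-class linear classification with random label noise. Following Nasser and Tiegel (2022), they displace the inner pancakes by a small class-dependent amount and make the label uninformative elsewhere. We use the same principle, and Theorem 3(a) is a close relative of their result. Their instances are defined using the hidden direction, so they do not by themselves give a reduction from a computational problem.

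Our first ingredient is a way to generate such data without knowing that direction. A random dilation blurs every pancake except the one through the origin. We follow it with a much smaller translation whose sign is the label. The translation can be read on the central pancake and is statistically erased on all the others. The label is therefore deterministic in one region and an independent coin elsewhere, which is how a mixture behaves where its two classifiers agree and disagree.

Our second ingredient is to carry this out over the complex numbers. The central pancake then projects to a single point of a hidden plane, and a thin wedge between two hyperplanes isolates it. No polynomial feature map is needed. This keeps the features sub-Gaussian and makes the SQ bound fully exponential. In comparison, deterministic functions of two halfspaces can be learned under every distribution in time $2^{\tilde O(\sqrt d)}$ (Alman, Patel and Servedio, 2026).

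## 2 Problem Formulation

### 2.1 Model

We observe i.i.d. pairs $(X,Y)$ satisfying (1) with $k=2$. The feature distribution and the linearly independent *profiles* $u_1,u_2$ are unknown. The weights $p_1,p_2>0$ and the response $f$ are fixed and known, and we write $p_{\min}=\min(p_1,p_2)$.

We assume only that $f:\mathbb R\to[0,1]$ is non-decreasing, with $f(-\infty)=0$ and $f(+\infty)=1$. This covers the logistic function and the threshold $\mathbf 1\{t\ge0\}$.

### 2.2 Prediction and Subspace Estimation

We consider two tasks.

> **Prediction:** Output a rule $h:\mathbb R^d\to\{-1,+1\}$ of any form. Its *error* is $\Pr(h(X)\ne Y)$, and its *excess error* is its error minus the Bayes error.

> **Subspace Estimation:** Output a unit vector $\hat u$. Its *overlap* is $\|P_U\hat u\|$, where $P_U$ is the projection onto $U=\mathrm{span}(u_1,u_2)$.

A random vector has overlap of order $d^{-1/2}$. Algorithms must succeed with probability at least $2/3$. Running time includes reading the sample and evaluating $h$ once.

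An *SQ algorithm* of tolerance $\tau$ (Kearns, 1998) receives no samples. It adaptively submits functions $\phi(x,y)\in[-1,1]$ and receives $\mathbb E\,\phi(X,Y)$ up to an arbitrary error of at most $\tau$.

### 2.3 Technical Preliminary

A *secret* is a vector $s\in\mathbb Z^m$ with $s_m=1$. An *LWE sample* of modulus $q$ is a vector $a\in\mathbb Z_q^m$ whose first $m-1$ coordinates are uniform and whose last coordinate is chosen so that $\langle s,a\rangle\equiv e\pmod q$. Here $e$ is an independent error with $|e|\le m$. To *solve LWE* is to distinguish, with constant advantage, a stream of such samples from a stream of uniform vectors.

In the standard version, the errors and the first $m-1$ entries of $s$ are rounded Gaussians with standard deviation $2\sqrt m$. We truncate them to $[-m,m]$, which changes each draw with probability $e^{-\Omega(m)}$. We use the two usual assumptions about this version.

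**(H1)** For every $C$ there is a polynomially bounded modulus $q\ge m^C$ for which LWE cannot be solved in polynomial time.

**(H2)** For some $\kappa>0$ and some modulus $2^{m^\kappa}\le q\le 2^m$, LWE cannot be solved in time $2^{m^\kappa}$.

Assumption (H1) follows from the worst-case quantum hardness of approximating the shortest vector problem within polynomial factors (Regev, 2009; Applebaum, Cash, Peikert and Sahai, 2009).

Two laws are *$\beta$-close* if their total variation distance is at most $\beta$. For $|\lambda-1|\le1/2$, Pinsker's inequality gives

$$d_{TV}\big(\mathcal N(\mu,\lambda^2I_n),\,\mathcal N(0,I_n)\big)=O\big(\|\mu\|+|\lambda-1|\sqrt n\big). \tag{2}$$

We describe the reductions in real arithmetic. They use only Gaussian and uniform variables and rapidly converging series, so they can be run to whatever precision the learner reads, with polynomial overhead.

## 3 Hardness of Learning

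### 3.1 The Planting Algorithm

Throughout, $m$ is sufficiently large, and

$$0<\delta\le m^{-50},\qquad \sigma=\delta^5,\qquad r=\sqrt{\log m}.$$

Let $\varphi_r$ be the density of $\mathcal N(0,r^2I_m)$, and put $\theta(c)=\sum_{j\in\mathbb Z^m}\varphi_r(c+j)$. By Poisson summation,

$$\theta(c)=\prod_{i=1}^m\sum_{l\in\mathbb Z}e^{-2\pi^2r^2l^2}\cos(2\pi lc_i)\in[1/2,\,2].$$

> **Algorithm 1**
>
> Pancake, given a stream of vectors in $\mathbb Z_q^m$:
>
> 1. Take the next vector $a$, draw $g\sim\mathcal N(0,I_m)$, and set $c=a/q+r\sigma g \bmod 1$.
> 2. With probability $1-\theta(c)/2$, return to line 1.
> 3. Draw $j\in\mathbb Z^m$ with probability $\varphi_r(c+j)/\theta(c)$, and output $z=(c+j)/r$.
>
> Plant$(z,y)$, for $z\in\mathbb K^m$ with $\mathbb K\in\{\mathbb R,\mathbb C\}$, and $y=\pm1$:
>
> 4. Draw $\xi$ uniformly from the unit ball of $\mathbb K$.
> 5. Output $(1+\delta\xi)\,z+\delta^2y\,e_m$.

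**Pre-processing.** (Lines 1–3) Uniform input is turned into a standard Gaussian vector. LWE input is turned into pancakes orthogonal to the secret.

**Planting.** (Lines 4–5) The vector is dilated at scale $\delta$ and translated at scale $\delta^2$ along the last coordinate vector $e_m$. Neither step uses the secret.

### 3.2 Main Results

**Theorem 1.** *Fix any response $f$ and any weights. Consider algorithms that attain excess error at most $1/d$ on every mixture of two linear classifiers in $\mathbb R^d$.*

*(a) Under (H1), no such algorithm runs in polynomial time.*

*(b) Under (H2), there is $c>0$ such that no such algorithm runs in time $2^{d^c}$. Moreover, for some $C$, no polynomial-time algorithm attains excess error $(\log d)^{-C}$.*

The next theorem shows that the features need to depart from the Gaussian model only inside $U$.

**Theorem 2.** *Let $p_1=p_2=1/2$, $d=2m$ and $\delta\le m^{-50}$. There is an explicit family $\mathcal F_{d,\delta}$ of mixtures with the following properties.*

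*(a) The features have mean zero, covariance $I+o(1)$ in operator norm, and sub-Gaussian norm $O(1)$. Their projection on $U^\perp$ is standard Gaussian and independent of $(P_UX,Y)$.*

*(b) With probability $1-o(1)$, a halfspace $\mathrm{sgn}\langle\hat u,x\rangle$ of least empirical error on $d^{13}$ samples has error at most $\frac12-d^{-6}$, and $\hat u$ has overlap at least $1-\delta$.*

*(c) Suppose an algorithm with running time $T\le\delta^{-1/3}$ attains error at most $\frac12-d^{-6}$ on all of $\mathcal F_{d,\delta}$, or overlap at least $d^{-1/3}$ on all of $\mathcal F_{d,\delta}$. Then standard LWE with any modulus $q\ge\delta^{-7}$ can be solved in time $\mathrm{poly}(T,m,\log q)$.*

*(d) For $\delta=2^{-d/26}$, no SQ algorithm with at most $2^{d/80}$ queries of tolerance $2^{-d/80}$ attains either goal in (c).*

Hence, over the feature distributions described in (a), both tasks require superpolynomial time under (H1) and time $2^{d^{\Omega(1)}}$ under (H2).

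In Theorems 1 and 2 the two classifiers usually disagree. Hardness persists in the opposite regime. Call a mixture *$\zeta$-clean* if

$$\Pr\big(\mathrm{sgn}\langle u_1,X\rangle=\mathrm{sgn}\langle u_2,X\rangle=Y\big)\ge1-\zeta .$$

**Theorem 3.** *Fix $f$, the weights, and $0<\zeta<p_{\min}$. Consider algorithms that attain error at most $p_{\min}-1/d$ on every $\zeta$-clean mixture.*

*(a) For some $c>0$, every such SQ algorithm needs more than $Q$ queries or tolerance below $1/Q$, where $Q=d^{\,c\log d/(\log\log d)^3}$.*

*(b) If such an algorithm runs in polynomial time, then there is $C$ with the following property. For every $1\le S\le m^2$, LWE with secrets of norm at most $S$ and any modulus $q\ge L:=\exp(CS\log^{3/2}m)$ can be solved in time $\mathrm{poly}(L,\log q)$.*

For secrets with $\sqrt m$ nonzero entries, each $\pm1$, part (b) would give an attack in time $\exp(\tilde O(m^{1/4}))$. The attacks we know for these parameters take time $\exp(\tilde\Omega(\sqrt m))$. Sparse secrets are common in homomorphic encryption (see Albrecht, 2017), but we do not know how to derive their hardness in this range from (H1) or (H2).

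**Corollary 1.** *Let $\psi$ be a Lipschitz function that takes both signs and satisfies $\psi(t)=O(1/|t|)$ as $t\to-\infty$, such as GELU or SiLU. Then Theorem 1 also holds for the single-neuron model $\mathbb E[Y\mid X]=\psi(\langle u,X\rangle)$ with $Y\in\{-1,+1\}$.*

The corollary is proved in Appendix C.

## 4 Proofs of Theorems 1–3

For a secret $s$, write

$$v=s/\|s\|,\qquad \gamma=r\|s\|,\qquad \eta=\delta^2/\|s\|.$$

All secrets used in the constructions satisfy $\gamma\le m^3$.

Let $\Pi_s$ be the law of $z=tv+z_\perp$, where

$$t=\frac{J}{\gamma(1+\sigma^2)}+\frac{\sigma N}{\sqrt{1+\sigma^2}},\qquad \Pr(J=j)\propto\exp\Big(-\frac{j^2}{2\gamma^2(1+\sigma^2)}\Big),\quad j\in\mathbb Z. \tag{3}$$

Here $J$, $N$ and $z_\perp$ are independent, $N$ is standard normal, and $z_\perp$ is standard Gaussian on $v^\perp$. The normalizing sum for $J$ is at most $1+\gamma\sqrt{2\pi(1+\sigma^2)}$, so

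$$\Pr(J=0)\ge \frac1{4\gamma}. \tag{4}$$

**Lemma 1.** *Let $q\ge\delta^{-7}$. On LWE input with secret $s$, the output of Pancake is $O(\delta)$-close to $\Pi_s$. On uniform input it is $O(\delta)$-close to $\mathcal N(0,I_m)$.*

**Lemma 2.** *For every $\phi:\mathbb R^m\times\mathbb R^m\to[-1,1]$, all but at most $32\delta^{-12}$ secrets satisfy*

$$\big|\mathbb E_{\Pi_s\otimes\Pi_s}\phi-\mathbb E_{\mathcal N(0,I_{2m})}\phi\big|\le3\delta.$$

These lemmas are proved in Appendices A and B.

We now analyze planting. For $\mathbb K=\mathbb R$, take $z\sim\Pi_s$. For $\mathbb K=\mathbb C$, take $z=z_1+iz_2$ with independent $z_1,z_2\sim\Pi_s$. In the complex case, $J$, $N$, $t$ and $z_\perp$ have i.i.d. real and imaginary parts distributed as above.

Let $\mathcal T$ be the event $|N|\le\delta^{-1/2}$. By Chebyshev's inequality, $\Pr(\mathcal T)\ge1-2\delta$.

**Lemma 3.** *Fix $y=\pm1$. The law of Plant$(z,y)$ is $O(m\delta)$-close to that of*

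$$X^*=Gv+z_\perp,\qquad G=(1+\delta\xi)\,t+\eta y\,\mathbf 1\{J=0\}. \tag{5}$$

*On $\mathcal T$,*

$$J=0\ \Rightarrow\ |G-\eta y|\le2\delta^{9/2},\qquad\quad J\ne0\ \Rightarrow\ |t|\ge\frac1{2\gamma}\ \text{ and }\ |G|\ge\frac1{4\gamma}. \tag{6}$$

*If instead $z$ is standard Gaussian, then Plant$(z,y)$ is $O(m\delta)$-close to standard Gaussian.*

*Proof.* The bounds (6) follow from (3), since $\sigma|N|\le\delta^{9/2}$ on $\mathcal T$.

Since $s_m=1$, we have $e_m=v/\|s\|+e_\perp$ with $e_\perp\perp v$. The coordinate of the output along $v$ is therefore $(1+\delta\xi)t+\eta y$. Given $(\xi,J,N)$, the component orthogonal to $\mathbb Kv$ is Gaussian with mean $\delta^2ye_\perp$ and covariance $|1+\delta\xi|^2I$. By (2), replacing this component by $z_\perp$ costs $O(\delta\sqrt m)$ in total variation. After the replacement it is independent of $\xi$.

Now condition on $(J,N)$ with $J\ne0$ and $\mathcal T$ holding. Then $(1+\delta\xi)t$ is uniform on a ball in $\mathbb K$ of radius $\delta|t|\ge\delta/(2\gamma)$. Translating this ball by $\eta y$ changes the law by $O(\eta\gamma/\delta)=O(r\delta)$. Deleting the translation on $\{J\ne0\}$ gives (5).

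The last claim follows from (2) after conditioning on $\xi$. ∎

The next lemma converts this structure into an exact instance of (1).

**Lemma 4.** *Let $\Pr(Y=1)=p_1$, and let $E$ be an event independent of $Y$. Suppose $X$ and $Y$ are independent given $E^c$. Let $w_1,w_2$ be linearly independent, let $\nu>0$, and suppose that, outside an event of probability $\beta$:*

- *on $E$, we have $Y\langle w_\ell,X\rangle\ge\nu$ for $\ell=1,2$;*
- *on $E^c$, we have $\langle w_1,X\rangle\ge\nu$ and $\langle w_2,X\rangle\le-\nu$. If $p_1=p_2$, the two may also occur in the opposite order.*

*Then $(X,Y)$ is $(\beta+\delta)$-close to a mixture with the same feature distribution and profiles $u_\ell=Rw_\ell$, for some $R>0$.*

*Proof.* Choose $R$ with $f(R\nu)\ge1-\delta$ and $f(-R\nu)\le\delta$, and let $F(X)$ be the right side of (1). Put

$$F'=\mathbf 1\{Y=1\}\,\mathbf 1_E+p_1\mathbf 1_{E^c}.$$

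This is the conditional probability that $Y=1$ given $(X,\,Y\mathbf 1_E)$. The distance between the two laws is thus $\mathbb E\big|\mathbb E[F'\mid X]-F(X)\big|\le\mathbb E|F'-F(X)|$. Outside the exceptional event, $|F'-F(X)|\le\delta$. ∎

We use Plant in two ways. In both, we first draw $Y$ with $\Pr(Y=1)=p_1$.

- The **complex construction** takes $z_1,z_2\in\mathbb R^m$. It outputs the label $Y$ and the feature vector Plant$(z_1+iz_2,Y)\in\mathbb C^m=\mathbb R^{2m}$.
- The **real construction** takes $z_1,\dots,z_M\in\mathbb R^m$, with $M\le m^4$. It sets $X_i=$ Plant$(z_i,Y)$, with independent $\xi$'s. It outputs the label $Y$ and the feature vector $\bigotimes_{i=1}^M(1,X_i)^{\otimes2}$, of dimension $(m+1)^{2M}$.

On independent Gaussian inputs, Lemma 3 shows that either output is $O(\sqrt\delta)$-close to a law $D_0$ under which the label is independent of the features. Every rule has error at least $p_{\min}$ under $D_0$.

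**Lemma 5.** *Let $p_1=p_2$. On independent inputs from $\Pi_s$, the complex construction is $O(\sqrt\delta)$-close to a mixture $D_s$ with features (5) and $U=\mathbb Cv$. Under $D_s$, the rule $\mathrm{sgn}\langle u_1,x\rangle$ has error at most $\frac12-\frac1{32\gamma^2}+O(\sqrt\delta)$.*

*Proof.* By Lemma 3 we may work with $(X^*,Y)$. Let $E=\{J=0\}$, so that $\Pr(E)\ge1/(16\gamma^2)$ by (4). On $E^c$, the vector $X^*$ does not involve $Y$.

Take $w_1=(\delta^2+i)v$ and $w_2=(\delta^2-i)v$. These span $\mathbb Cv$ over $\mathbb R$, and in the real inner product

$$\langle w_{1,2},X^*\rangle=\delta^2\,\mathrm{Re}\,G\pm\mathrm{Im}\,G .$$

On $E\cap\mathcal T$, (6) gives

$$Y\langle w_\ell,X^*\rangle\ge\delta^4/\|s\|-4\delta^{9/2}\ge\delta^5.$$

On $E^c\cap\mathcal T$, condition on $(J,N)$. Then $G$ is uniform on a disc of radius $\delta|t|$, and $|G|\le2|t|$. The strip $|\mathrm{Im}\,G|\le4\delta^2|t|$ has probability at most $16\delta/\pi$. Outside it, the two inner products have opposite signs and absolute values at least $2\delta^2|t|\ge\delta^5$.

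Lemma 4 therefore applies with $\nu=\delta^5$ and $\beta=O(\delta)$. The rule $\mathrm{sgn}\langle w_1,X^*\rangle$ is correct on $E\cap\mathcal T$ and independent of $Y$ on $E^c$, which gives the error bound. ∎

**Lemma 6.** *Let the weights be arbitrary. Let $z_i\sim\Pi_{s^{(i)}}$ be independent, for secrets $s^{(1)},\dots,s^{(M)}$ with a common value of $\gamma$. Then the real construction is $O(\sqrt\delta)$-close to a mixture. With $\zeta_0=(1-\frac1{4\gamma})^M$, this mixture is $(\zeta_0+O(\sqrt\delta))$-clean and has Bayes error at most $p_{\min}\zeta_0+O(\sqrt\delta)$.*

*Proof.* Conditionally on $Y$, replace each $X_i$ by its version (5). The total cost is $O(Mm\delta)=O(\sqrt\delta)$. Let $E$ be the event that some $J_i$ is zero. Then $\Pr(E^c)\le\zeta_0$, and on $E^c$ the features do not involve $Y$. Define

$$A=\prod_{i=1}^MG_i^2,\qquad B=A\sum_{i=1}^M\frac{\delta}{G_i}.$$

Both are polynomials of degree at most two in each $X_i^*$. Hence $B+A$ and $B-A$ are linearly independent linear functions of the feature vector. Call their coefficient vectors $w_1$ and $w_2$.

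Suppose all $M$ events $\mathcal T$ hold, which fails with probability at most $2M\delta$. By (6), the blocks with $J_i\ne0$ contribute at most $4M\gamma\delta\le1/2$ to $|B/A|$. Every block with $J_i=0$ contributes a term of sign $Y$ and absolute value at least $\delta/(2\eta)\ge3$. Therefore

$$Y\cdot B/A\ge2\ \text{ on }E,\qquad |B/A|\le\tfrac12\ \text{ on }E^c.$$

Also $|G_i|\ge\delta^3$ for all $i$, so $A\ge\delta^{6M}$. Lemma 4 applies with $\nu=\delta^{6M}/2$.

Outside the exceptional event, both classifiers equal $Y$ on $E$. On $E^c$, the classifier with the larger weight predicts the more likely label. This gives the last two claims. ∎

It remains to turn these constructions into lower bounds.

**Lemma 7.** *Use either construction with a single secret $s$, and let $T,\epsilon^{-2}\le\delta^{-1/3}$. Suppose that, for every possible $s$, a time-$T$ algorithm attains error at most $p_{\min}-\epsilon$ on the resulting mixture. Then LWE with these secrets and any $q\ge\delta^{-7}$ can be solved in time $\mathrm{poly}(T,d,1/\epsilon,\log q)$.*

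*Proof.* Feed the outputs of Pancake to the construction, and run the algorithm for $T$ steps. Estimate the error of its rule to within $\epsilon/3$, with probability $0.99$, from $O(\epsilon^{-2})$ fresh examples. Accept if the estimate is below $p_{\min}-\epsilon/2$.

We use $O(\delta^{-1/3})$ examples. By Lemmas 1, 3, 5 and 6, their joint law is $O(\delta^{1/6})$-close to an i.i.d. sample. That sample comes from the mixture if the input is LWE, and from $D_0$ if the input is uniform. We accept with probability at least $0.65-o(1)$ in the first case and at most $0.01+o(1)$ in the second. ∎

**Lemma 8.** *Let $\delta=2^{-m/13}$. Draw the secret of the complex construction, or the $M$ secrets of the real construction, independently and uniformly from $\{\pm1\}^{m-1}\times\{1\}$. Consider an SQ algorithm with at most $2^{m/40}$ queries of tolerance $2^{-m/40}$. There is a valid oracle for the resulting mixture such that, with probability $1-o(1)$:*

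- *the output equals a random variable independent of the secrets;*
- *if the output is a rule, its error is at least $p_{\min}-O(\sqrt\delta)$.*

*Proof.* Fix a query. Composing it with the construction and averaging over the construction's randomness gives a $[-1,1]$-valued function of the inputs $z_i$. The exceptional secrets in Lemma 2 have probability at most $32\delta^{-12}/2^{m-1}=64\delta$.

In the complex construction, apply Lemma 2 once. In the real construction, replace the $z_i$ by Gaussians one at a time. At step $i$, averaging over the other blocks gives a function of $z_i$ that does not depend on $s^{(i)}$, so Lemma 2 applies again. In both cases, except with probability $64m^4\delta$, the means of the query under the mixture and under $D_0$ differ by $O(\sqrt\delta)$. This is less than the tolerance.

Let the oracle return the mean under $D_0$ whenever that answer is valid. Fix the algorithm's random bits and consider its run on the exact $D_0$ answers. The queries and the output of this run do not depend on the secrets. By a union bound, the actual run coincides with it with probability $1-o(1)$. If the output is a rule $h$, treat $\mathbf 1\{h(x)\ne y\}$ as one more query. ∎

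**Proof of Theorem 1.** Use the real construction with $M=1$ and $d=(m+1)^2$. A standard secret has $\gamma\le m^{3/2}\sqrt{\log m}$, so Lemma 6 bounds the Bayes error by $p_{\min}-2/d$. Excess error $1/d$ therefore meets the hypothesis of Lemma 7 with $\epsilon=1/d$.

If $T$ is polynomial, take $\delta=m^{-C}$ with $C$ large. This contradicts (H1).

If $T\le2^{m^{\kappa/2}}$, take $\delta=2^{-m^\kappa/7}$. This contradicts (H2), and proves the first claim of (b) with $c=\kappa/5$.

For the last claim, pad the features with zeros to dimension $d=\lceil2^{m^{\kappa/4}}\rceil$. Then $\mathrm{poly}(d)\le2^{m^{\kappa/2}}$ and $(\log d)^{-9/\kappa}\le(m+1)^{-2}$, so the same contradiction follows. ∎

**Proof of Theorem 2.** Let $\mathcal F_{d,\delta}=\{D_s:\|s\|_\infty\le2m^2\}$. For these secrets $\gamma^2\le4m^5\log m$.

(a) The claim about $U^\perp$ follows from (5), because the label under $D_s$ depends on the features only through $G$. The law of $G$ is symmetric, and

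$$|G-J/\gamma|=O\big(\delta\,(1+|J|/\gamma+|N|)\big).$$

The real and imaginary parts of $J/\gamma$ are independent discrete Gaussians on a grid of mesh $1/\gamma\le1/r\to0$. Comparing sums with integrals shows that they are uniformly sub-Gaussian and have variance $1+o(1)$.

(b) By Lemma 5, some halfspace has error at most $\frac12-\Omega(1/(d^5\log d))$. By the VC inequality, with probability $1-o(1)$, a sample of size $d^{13}$ estimates the errors of all halfspaces to within $O(d^{-6})$. This gives the error bound.

Put $b=\|P_{U^\perp}\hat u\|$ and assume $b>0$. Given $(\xi,J,N,Y)$, the variable $\langle\hat u,X^*\rangle$ is Gaussian with variance $b^2$. Changing $Y$ moves its mean by at most $2\delta^2$. The error of $\hat u$ under $D_s$ is therefore at least $\frac12-\delta^2/b-O(\sqrt\delta)$. Hence $b\le2d^6\delta^2\le\delta$.

(c) For prediction, apply Lemma 7 with $\epsilon=d^{-6}$.

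For subspace estimation, draw $\omega$ uniformly from $\{\pm1\}^{m-1}\times\{0\}$. Subtract $m^2\langle\omega,a\rangle$ from the last coordinate of every input vector $a$. This turns LWE samples with a standard secret $s_0$ into LWE samples with secret $s=s_0+m^2\omega$. We have $D_s\in\mathcal F_{d,\delta}$ and $\|v-\omega/\|\omega\|\|=O(1/m)$.

Apply Pancake and the complex construction, run the algorithm, and accept if $\|P_{\mathbb C\omega}\hat u\|\ge d^{-1/3}/2$. On LWE input we accept with probability at least $2/3-o(1)$, by the same closeness argument as in Lemma 7.

Uniform input remains uniform and is independent of $\omega$. In that case $\mathbb E\|P_{\mathbb C\omega}\hat u\|^2\le1/(m-1)$, so we accept with probability $o(1)$ by Markov's inequality.

(d) Lemma 8 gives the claim for prediction. For the secrets in that lemma, $\mathbb E[vv^T]=I/m$. A unit vector independent of $s$ therefore has expected squared overlap $1/m$, and Markov's inequality gives the claim for subspace estimation. ∎

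**Proof of Theorem 3.** For secrets of norm at most $S$, use the real construction with $M=\lceil4rS\log(2/\zeta)\rceil$. By Lemma 6 the mixture is $\zeta$-clean. Its dimension $d_m$ satisfies $\log d_m=\Theta(S\log^{3/2}m)$.

For (a), take $S=\sqrt m$. Choose the largest $m$ with $d_m\le d$, and pad with zeros. Then $m=\Theta\big(\log^2d/(\log\log d)^3\big)$. Lemma 8 gives the claim, since $\sqrt\delta=2^{-m/26}=o(1/d)$.

For (b), apply Lemma 7 with $\epsilon=1/d_m$ and $\delta=d_m^{-C'}$, for a sufficiently large constant $C'$. ∎

## 5 Conclusions

Under standard lattice assumptions, the boundary of efficient distribution-free learning for model (1) lies between one component and two. The Gaussian assumption cannot be replaced by sub-Gaussian tails and a well-conditioned covariance, even if all irrelevant directions remain exactly Gaussian.

The hard instances place substantial mass very close to both decision boundaries. For the logistic response their profiles are therefore long, with $\log\|u_\ell\|=O(\log(1/\delta))$ in Theorems 1 and 2. The polynomial-time lower bounds extend to running times polynomial in $\log\|u_\ell\|$. They do not cover bounded profiles, well-spread features, or a known feature distribution.

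Two questions remain open. The first is whether hardness at constant excess error follows from standard LWE; Theorem 3 establishes it only for SQ algorithms and under LWE with short secrets. The second is whether noiseless intersections of two halfspaces are hard to learn. Our argument does not reach that problem, because it needs a region in which the label is random.

## References

Albrecht, M. (2017). On dual lattice attacks against small-secret LWE and parameter choices in HElib and SEAL. *EUROCRYPT*.

Alman, J., Patel, S. and Servedio, R. (2026). Learning functions of halfspaces. arXiv:2603.08700.

Applebaum, B., Cash, D., Peikert, C. and Sahai, A. (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. *CRYPTO*.

Bruna, J., Regev, O., Song, M. J. and Tang, Y. (2021). Continuous LWE. *STOC*.

Chen, A., De, A. and Vijayaraghavan, A. (2022). Algorithms for learning a mixture of linear classifiers. *ALT*.

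Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. *COLT*.

Diakonikolas, I. and Kane, D. (2022). Near-optimal statistical query hardness of learning halfspaces with Massart noise. *COLT*.

Diakonikolas, I., Kane, D. and Ma, M. (2026). Robust learning of multi-index models under logconcave distributions via weak partial learners. arXiv:2610.41961.

Diakonikolas, I., Kane, D., Manurangsi, P. and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. arXiv:2207.14266.

Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kane, D. and Sun, Y. (2023). SQ lower bounds for learning mixtures of linear classifiers. arXiv:2310.11876.

Diakonikolas, I., Ma, M., Ren, L. and Tzamos, C. (2025). Statistical query hardness of multiclass linear classification with random classification noise. arXiv:2502.11413.

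Gupte, A., Vafa, N. and Vaikuntanathan, V. (2022). Continuous LWE is as hard as LWE & applications to learning Gaussian mixtures. *FOCS*.

Jordan, M. and Jacobs, R. (1994). Hierarchical mixtures of experts and the EM algorithm. *Neural Computation* 6.

Kearns, M. (1998). Efficient noise-tolerant learning from statistical queries. *J. ACM* 45.

Klivans, A. and Sherstov, A. (2009). Cryptographic hardness for learning intersections of halfspaces. *J. Comput. Syst. Sci.* 75.

Nasser, R. and Tiegel, S. (2022). Optimal SQ lower bounds for learning halfspaces with Massart noise. *COLT*.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *J. ACM* 56.

Sedghi, H., Janzamin, M. and Anandkumar, A. (2016). Provable tensor methods for learning mixtures of generalized linear models. *AISTATS*.

Sun, Y., Ioannidis, S. and Montanari, A. (2014). Learning mixtures of linear classifiers. *ICML*. arXiv:1311.2547.

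Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. *COLT*.

Tiegel, S. (2024). Improved hardness results for learning intersections of halfspaces. arXiv:2402.15995.

## Appendix A: Proof of Lemma 1 (From LWE to Pancakes)

Write $s=(s',1)$ and $a=(a',a_m)$ for an LWE sample. Let $x$ be uniform on $[0,1/q)^{m-1}$, and put

$$c^*=\big(a'/q+x,\ -\langle s',a'/q+x\rangle\big)\bmod 1 .$$

This point is uniform on the subtorus $\{c:\langle s,c\rangle\equiv0\bmod1\}$. Its distance from $a/q$ on the torus is at most

$$\frac{\sqrt m\,(1+\|s\|)+m}{q}\le m^4\delta^7\le\delta^6 .$$

By (2), the point $c$ in line 1 is $O(\delta)$-close to $c^*+r\sigma g \bmod 1$. The Fourier coefficients of $c^*$ equal one on $\mathbb Zs$ and vanish elsewhere. So $c^*+r\sigma g \bmod 1$ has density

$$h_s(c)=\sum_{l\in\mathbb Z}e^{-2\pi^2\sigma^2\gamma^2l^2}e^{2\pi il\langle s,c\rangle}\ \propto\ \sum_{j\in\mathbb Z}\exp\Big(-\frac{(\langle s,c\rangle-j)^2}{2\sigma^2\gamma^2}\Big), \tag{7}$$

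where the second form follows from Poisson summation. On uniform input, perturbing all $m$ coordinates in the same way shows that $c$ is $O(\delta)$-close to uniform.

Each trial passes line 2 with probability at least $1/4$. Coupling the trials with their ideal versions therefore changes the output law by $O(\delta)$.

If $c$ has periodic density $h$, then lines 2–3 output a vector with density proportional to $e^{-\|z\|^2/2}h(rz)$. For $h=1$ this is the standard Gaussian. For $h=h_s$, the component orthogonal to $v$ is an independent standard Gaussian, and $t=\langle v,z\rangle$ has density proportional to $\sum_j\exp\big(-t^2/2-(t-j/\gamma)^2/(2\sigma^2)\big)$. The identity

$$t^2+\frac{(t-j/\gamma)^2}{\sigma^2}=\frac{1+\sigma^2}{\sigma^2}\Big(t-\frac{j}{\gamma(1+\sigma^2)}\Big)^2+\frac{j^2}{\gamma^2(1+\sigma^2)}$$

gives (3). ∎

## Appendix B: Proof of Lemma 2 (Statistical Queries)

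On the product of two $m$-dimensional tori, define

$$\Theta_\phi(c_1,c_2)=\sum_{j_1,j_2\in\mathbb Z^m}\phi\Big(\frac{c_1+j_1}r,\frac{c_2+j_2}r\Big)\varphi_r(c_1+j_1)\,\varphi_r(c_2+j_2).$$

Then $|\Theta_\phi|\le4$, and the integral of $\Theta_\phi$ is the Gaussian mean $\bar\phi$ of $\phi$. Put $\Delta_s=h_s\otimes h_s-1$. By Appendix A,

$$\mathbb E_{\Pi_s\otimes\Pi_s}\phi=\frac{\bar\phi+\langle\Theta_\phi,\Delta_s\rangle}{1+\langle\Theta_1,\Delta_s\rangle}.$$

By (7), the frequencies of $\Delta_s$ are the nonzero pairs $(l_1s,l_2s)$. Since $s_m=1$, such a pair determines $s$. The functions $\Delta_s$ are therefore pairwise orthogonal. Also

$$\|h_s\|_2^2=\sum_le^{-4\pi^2\sigma^2\gamma^2l^2}\le1+\frac1{2\sqrt\pi\,\sigma\gamma}\le\frac1\sigma,$$

so $\|\Delta_s\|_2^2\le\delta^{-10}$.

Bessel's inequality now gives $\sum_s\langle\Theta_\phi,\Delta_s\rangle^2\le16\delta^{-10}$. Hence $|\langle\Theta_\phi,\Delta_s\rangle|>\delta$ for at most $16\delta^{-12}$ secrets, and the same holds for $\Theta_1$. For every other secret, the ratio above is within $2\delta/(1-\delta)\le3\delta$ of $\bar\phi$. ∎

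## Appendix C: Proof of Corollary 1 (A Single Neuron)

By continuity, there are $\alpha\in(0,1/2]$ and $t_\pm\in\mathbb R$ with $\psi(t_\pm)=\pm\alpha$. Use the real construction with $M=1$ and $p_1=1/2$. Then flip the label independently with probability $(1-\alpha)/2$, obtaining $Y'$.

In the notation of (5), put $Z=G/\eta$. The quadratic

$$W=\frac{t_++t_-}2+\frac{t_+-t_-}2\,Z+1-Z^2$$

is a linear function of the feature vector. We take $u$ to be its coefficient vector.

Suppose $\mathcal T$ holds. If $J=0$, then (6) gives $Z=Y+O(\delta)$, so $\psi(W)=\alpha Y+O(\delta)$. If $J\ne0$, then $|Z|\ge1/\delta$, so $W\le-\delta^{-2}/2$ and $\psi(W)=O(\delta)$. The constants here depend on $\psi$. On the other hand,

$$\mathbb E\big[Y'\mid X^*,\,Y\mathbf 1\{J=0\}\big]=\alpha Y\,\mathbf 1\{J=0\}.$$

Condition the feature law on $\mathcal T$, so that $|\psi(W)|\le1$ almost surely. The argument of Lemma 4 shows that the output is $O(\sqrt\delta)$-close to an exact single-neuron model. By (4), its Bayes error is at most $\frac12-\frac{\alpha}{8\gamma}+O(\sqrt\delta)\le\frac12-\frac2d$. The proofs of Lemma 7 and Theorem 1 now apply unchanged. ∎
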